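# A Trichotomy for Representative Language Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Representative generation (Peale, Raman and Reingold, 2025) asks for new, valid strings in the same group proportions as the distinct strings seen so far. We determine which collections of groups allow this for every countable class of languages, and we compute the optimal error exactly. For i.i.d. data with ranked probabilities $p$, the error is $0$ if the collection is finite up to boundedly many changes per group, and $1$ if it has infinite VC dimension. For every other collection it equals one explicit number $\theta(p)$, the "head fraction" of the data. This number vanishes under Zipf's law, so for such data finite VC dimension characterizes representative generation. For adversarial data, only the first case admits any nontrivial guarantee. The same number $\theta(p)$ is the exact threshold for representative generation with membership queries. We also find the optimal rate under Zipf's law, including its constant, and extend the characterization to all bounded real-valued tests.

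## 1 Introduction

A generative model should produce strings that are valid, that are new, and that resemble its training data. Kleinberg and Mullainathan [KM24] showed that the first two goals can be met in the limit for every countable class of languages. Peale, Raman and Reingold [PRR25] formalized the third. Given a collection of groups $\mathcal A$, an *$\alpha$-representative* generator outputs a distribution that gives each group its share of the distinct examples, up to error $\alpha$.

The groups act as statistical tests, and the guarantee is only as strong as the tests. The positive results of [PRR25] cover every countable class of languages when the groups form a finite partition. For infinite collections they need assumptions that tie the groups to the languages. The same paper proves two obstacles: a countable partition can defeat every generator, and membership queries are insufficient even for two groups. It proposes richer tests, in the spirit of outcome indistinguishability, as a direction for future work. This leads to our question.

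> *Against which tests can a generator be valid, novel and indistinguishable from its data, whatever the countable class of languages?*

**Representative Generation from a Source.** We answer this both for adversarial enumerations and for i.i.d. data from an unknown distribution. In the second case, let $p_1\ge p_2\ge\cdots$ be the probabilities of the strings. A sample of size about $u$ contains about $D(u)=\sum_i(1-e^{-up_i})$ distinct strings. The answer depends on the data only through

$$\theta(p)=\limsup_{u\to\infty}\frac{|\{i: up_i>\ln D(u)\}|}{D(u)}.$$

Informally, among $n$ distinct strings, $\theta(p)$ is the fraction expected to have occurred more than $\ln n$ times.

Uniform convergence does not by itself answer the question. The distribution to be matched is uniform on the distinct examples, so it drifts into the tail and has no limit. The output must also avoid its entire support. Even a generator that knows the source cannot simply condition on novelty, because the next new string tends to be rarer than the strings already seen.

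### 1.1 Main Contributions

**A Trichotomy.** Call $\mathcal A$ *essentially finite* if every group is within a fixed Hamming distance of one of finitely many sets.

**Theorem (Informal Statement of Theorem 5).** *The optimal representation error over all countable classes of languages is $0$ if $\mathcal A$ is essentially finite, $1$ if $\mathcal A$ has infinite VC dimension, and exactly $\theta(p)$ otherwise.*

Every power law has $\theta(p)=0$. For such data one can represent all halfspaces in a fixed feature space, or all groups computed by a fixed ReLU architecture, with no assumption on how they meet the languages. Geometric tails have $\theta(p)=1$. It follows that in the adversarial model, exactly the essentially finite collections work for every countable class (Corollary 6).

**The Optimal Rate under Zipf's Law.** The groups may also change and grow more complex over time.

**Theorem (Informal Statement of Theorem 16).** *Suppose $p_i\sim ci^{-1/\beta}$ with $0<\beta<1$. After $n$ distinct examples, the optimal worst-case error for groups of VC dimension $d=o(n)$ is*

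$$\frac{1+o(1)}{\Gamma(1-\beta)\,(\ln(n/d))^{\beta}}.$$

**Membership Queries.** The computational barrier of [PRR25] has the same threshold. In particular, it disappears for power laws.

**Theorem (Informal Statement of Theorem 17).** *For finite collections of groups, finitely many membership queries per step achieve every error $\alpha>\theta(p)$ and no error $\alpha<\theta(p)$.*

**Real-Valued Tests.** Theorem 18 determines the optimal error for every countable class of bounded tests, up to an absolute constant factor. When $\theta(p)=0$, the error is zero exactly when the fat-shattering dimension is finite at every scale.

## 2 Related Works

**Language Generation.** The closest work is [PRR25], whose notions of representation and consistency we use unchanged. Non-uniform generation, and the technique of intersecting the first few consistent languages, come from [LRT25, CP25]. The i.i.d. model of generation is due to [KMV25], and [HP26] study an agnostic version. Fixed and helpful orders of presentation are studied in [PWZ26], and sampling from finite languages in total variation in [KLZ26].

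**Multigroup Fairness and Outcome Indistinguishability.** Guarantees against a rich class of tests are central to multicalibration [HKRR18] and outcome indistinguishability [DKR+21]. Farina and Perdomo [FP26] construct outcome indistinguishable generative models online. Aiyer et al. [AMMS26] use the VC and fat-shattering dimensions to study when a given generative model can be evaluated. Our problem has the additional constraint that the output be supported on unseen strings of an unknown language. That constraint is what produces $\theta(p)$.

**Novelty and Heavy Tails.** Kalai and Vempala [KV24] relate hallucination to the fraction of facts seen once, and [Cop26] studies the cost of forbidding a sampler to copy. Tail conditions also govern estimation of the missing mass [MO19]. We use standard facts about infinite occupancy schemes [Kar67, GHP07]. Our upper bound applies inverse-probability weighting [HT52] to the strings that were *not* sampled, and analyzes it by symmetrization [VC71].

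## 3 Preliminaries

We take $\mathcal X=\mathbb N$ and write $[b]=\{1,\dots,b\}$. A *language* is an infinite subset of $\mathcal X$. Throughout, $\mathcal H=\{L_1,L_2,\dots\}$ is a countable class of languages, with repetitions allowed, and $K\in\mathcal H$ is the target.

A *class of tests* is a nonempty countable set $\mathcal F\subseteq[0,1]^{\mathcal X}$. We identify a collection of possibly overlapping groups $\mathcal A$ with its indicator functions. For a finite measure $\nu$ and a finite set $U$, write $\nu(f)=\sum_x\nu(x)f(x)$ and $f(U)=\sum_{x\in U}f(x)$.

Let $N(\mathcal F,\gamma)$ be the supremum, over finitely supported distributions $Q$, of the size of a smallest $\gamma$-cover of $\mathcal F$ in $L_1(Q)$ by $[0,1]$-valued functions. If $\mathrm{VC}(\mathcal A)\le d$, $d\ge1$ and $0<\gamma\le1$, Haussler's bound [Hau95] gives

$$N(\mathcal A,\gamma)\le e(d+1)(2e/\gamma)^d\le(30/\gamma)^d.\tag{1}$$

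### 3.1 Generators

A generator maps finite sequences of strings to distributions on $\mathcal X$.

**Definition 1 (Representation and Consistency [PRR25]).** The error of a distribution $\mu$ on a nonempty finite set $S$ is

$$\mathrm{err}(\mu,S)=\sup_{f\in\mathcal F}\left|\mu(f)-\frac{f(S)}{|S|}\right|.$$

A generator $\mathcal G$ is *$\alpha$-representative* if $\mathrm{err}(\mathcal G(x_{1:t}),\{x_1,\dots,x_t\})\le\alpha$ for every sequence $x_{1:t}$. It is *consistent at step $t$* if its output is supported on $K\setminus\{x_1,\dots,x_t\}$. It is *eventually consistent* if this holds at all but finitely many steps.

Replacing a test $f$ by $1-f$ does not change the error. We will also use a simple normalization bound. If $\lambda$ is a nonzero finite measure and $\mu=\lambda/\lambda(1)$, then

$$\big||U|\,\mu(f)-f(U)\big|\le|\lambda(f)-f(U)|+\big|\lambda(1)-|U|\big|.\tag{2}$$

The *closure at level $j$* of a finite set $S$ is

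$$\mathrm{Cl}_j(S)=\bigcap\{L_i: i\le j,\ S\subseteq L_i\},$$

where an empty intersection is $\mathcal X$. If $S\subseteq K=L_k$ and $j\ge k$, then $\mathrm{Cl}_j(S)\subseteq\mathrm{Cl}_k(S)\subseteq K$.

### 3.2 Representative Generation from a Source

A *profile* is a sequence $p_1\ge p_2\ge\cdots>0$ with sum $1$. A *source with profile $p$* is a distribution $P$ with $P(z_i)=p_i$ for distinct strings $z_1,z_2,\dots$. Its support is the target $K$. An i.i.d. stream from $P$ is almost surely an enumeration of $K$.

**Definition 2 (Optimal Representation Error).** The pair $(\mathcal H,\mathcal F)$ is *$\alpha$-representatively generatable from $p$* if some $\alpha$-representative generator is almost surely eventually consistent for every source with profile $p$ and support in $\mathcal H$. Let $\alpha^\star(\mathcal F,p)$ be the infimum of the $\alpha\in(0,1)$ for which this holds for every countable $\mathcal H$. If there is no such $\alpha$, set $\alpha^\star(\mathcal F,p)=1$.

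Let $S_n$ be the set of the first $n$ distinct strings. For the analysis, let the draws arrive at the times of an independent rate-one Poisson process, and let $S(u)$ be the set of strings drawn by time $u$. Thus $S(u)=S_{|S(u)|}$. The events $z_i\in S(u)$ are independent, with probabilities $1-e^{-up_i}$.

The function $D(u)=\mathbb E|S(u)|$ is continuous, strictly increasing, concave and unbounded, with $D(0)=0$. Concavity and the Chernoff bound give, for $c\ge1$ and $0<\eta\le1$,

$$D(cu)\le cD(u),\qquad \Pr\Big[\big||S(u)|-D(u)\big|>\eta D(u)\Big]\le2e^{-\eta^2D(u)/3}.\tag{3}$$

**Definition 3 (Head Fraction).** Let $M(u)=|\{i:up_i>\ln D(u)\}|$. The *head fraction* of $p$ is $\theta(p)=\limsup_{u\to\infty}M(u)/D(u)$.

Since $D(u)\ge M(u)(1-1/D(u))$ for large $u$, we have $\theta(p)\in[0,1]$. To compute examples, let $R(u)=|\{i:up_i>1\}|$. If $R$ is regularly varying with index $\beta\in[0,1)$, then [Kar67, GHP07]

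$$D(u)\sim\Gamma(1-\beta)R(u).\tag{4}$$

- If $\inf_i p_{2i}/p_i>0$, as for every power law, then $\theta(p)=0$. Indeed, for each fixed $k$ and large $u$, the first $2^kM(u)$ strings have $up_i\ge1$. Hence $D(u)\ge(1-1/e)2^kM(u)$.
- If $p_i=2^{-i}$, then $D(u)\sim M(u)\sim\log_2u$, so $\theta(p)=1$.
- If $p_i\propto i^{-c\ln\ln i}$ for large $i$, then $\theta(p)=e^{-1/c}$. Here $D\sim R$, and $y=\ln R(u)$ satisfies $cy\ln y=\ln u+\text{const}+o(1)$. Dividing $u$ by $\ln D(u)$ therefore lowers $y$ by $1/c+o(1)$.

## 4 Characterizing Representative Generation

**Definition 4 (Essentially Finite Collection).** A collection $\mathcal A$ is *essentially finite* if there are sets $B_1,\dots,B_q$ and an integer $k$ such that every $A\in\mathcal A$ satisfies $|A\triangle B_l|\le k$ for some $l$.

Finite collections and the collection of all singletons are essentially finite. Thresholds are not, and neither are partitions into finite blocks of unbounded size.

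**Theorem 5 (Trichotomy).** *For every countable collection of groups $\mathcal A$ and every profile $p$,*

$$\alpha^\star(\mathcal A,p)=\begin{cases}0&\text{if $\mathcal A$ is essentially finite,}\\ \theta(p)&\text{if $\mathcal A$ is not essentially finite and }\mathrm{VC}(\mathcal A)<\infty,\\ 1&\text{if }\mathrm{VC}(\mathcal A)=\infty.\end{cases}$$

*The generators in the upper bounds do not know $p$. The lower bounds hold for a single language, even when the generator knows the source.*

In the adversarial model of [PRR25], *representative non-uniform generatability* requires, for every $\alpha>0$, an $\alpha$-representative generator that is consistent once it has seen enough distinct examples. The number needed may depend on $K$ but not on the stream.

**Corollary 6 (Adversarial Enumerations).** *For a countable collection $\mathcal A$, the following are equivalent.*

1. *$\mathcal A$ is essentially finite.*
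2. *For every countable $\mathcal H$, the pair $(\mathcal H,\mathcal A)$ is representatively non-uniformly generatable.*
3. *For some $\alpha<1$, every language $K$ has an $\alpha$-representative generator that is eventually consistent on all enumerations of $K$.*

**Remark 7.** Theorem 20 of [PRR25] gives representative generation in the limit under a "finite support" assumption: within each language, the finite intersections of groups have finite total size. This assumption must be read with complements of groups included. For example, take $K=\mathbb N$ and $A_i=\{x:x\ge i\}$. Every intersection of groups is infinite or empty, yet after $1,\dots,t$ every consistent output has error $1$ on $A_{t+1}$. The proof in [PRR25] uses fresh strings with identical membership in *all* groups. With complements included, the assumption fails for every collection that separates points. Theorem 5 covers such collections.

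We prove the two upper bounds first, and then the lower bounds.

### 4.1 Essentially Finite Groups

The first lemma combines the closure technique of [LRT25, CP25] with the feasibility check of [PRR25].

**Lemma 8.** *For all $\mathcal H,\mathcal F$ and $\alpha>0$, there is an $\alpha$-representative generator with the following property. If $K=L_k$, the sample set $S\subseteq K$ has $|S|\ge k$, and some distribution on $\mathrm{Cl}_k(S)\setminus S$ has error at most $\alpha$, then the output is consistent.*

*Proof.* Find the largest $j\le|S|$ for which some distribution on $\mathrm{Cl}_j(S)\setminus S$ has error at most $\alpha$, and output such a distribution. If there is no such $j$, output the uniform distribution on $S$. Under the hypothesis, $j\ge k$, so $\mathrm{Cl}_j(S)\subseteq K$. ∎

We state the next lemma for real-valued tests, for later use. Say that $\mathcal F$ is *$\gamma$-essentially finite on $Y\subseteq\mathcal X$* if there are an integer $k$ and finitely many functions $g:Y\to[0,1]$, each with finite range, such that every $f\in\mathcal F$ is within $\gamma$ of some such $g$ at all but $k$ points of $Y$. An essentially finite collection is $0$-essentially finite on $\mathcal X$.

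**Lemma 9.** *Suppose $\mathcal F$ is $\gamma$-essentially finite on $\mathcal X$. For each $j$ there is a constant $c$ such that, for all finite sets $U\subseteq S$, some $U'\subseteq\mathrm{Cl}_j(S)\setminus S$ satisfies*

$$|U|-c\le|U'|\le|U|\quad\text{and}\quad|f(U')-f(U)|\le2\gamma|U|+c\quad\text{for all }f\in\mathcal F.$$

*Proof.* Partition $\mathcal X$ into finitely many cells on which all the functions $g$ are constant. There are at most $2^j$ possible closures at level $j$. Let $c_0$ be the total size of those intersections of a closure with a cell that are finite.

Since $U\subseteq\mathrm{Cl}_j(S)$, all but $c_0$ points $x\in U$ lie in a cell whose intersection with $\mathrm{Cl}_j(S)$ is infinite. For each such $x$, choose a different point $x'\notin S$ in that intersection, and let $U'$ consist of these points. The pairs $\{x,x'\}$ are disjoint. For each $f$, at most $k$ pairs contain an exceptional point, and the other pairs satisfy $|f(x)-f(x')|\le2\gamma$. Take $c=c_0+k$. ∎

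Suppose $\mathcal A$ is essentially finite. Apply Lemma 9 with $\gamma=0$, $U=S$ and $j$ the index of $K$. Once $|S|>c$, the uniform distribution on $U'$ has error at most $2c/|S|$, by (2). Lemma 8 now gives representative non-uniform generation. This proves the first case of Theorem 5 and the implication $1\Rightarrow2$ in Corollary 6.

### 4.2 Groups of Finite VC Dimension

For a nonempty finite set $S$, define the finite *candidate set*

$$\mathrm{Cand}(S)=\Big(\mathrm{Cl}_{\lfloor\log_2|S|\rfloor}(S)\cap[\max S]\Big)\setminus S.$$

The generator $\mathcal G^\circ$ outputs a distribution on $\mathrm{Cand}(S)$ of minimum error, which exists by compactness. If there are no candidates, it outputs the uniform distribution on $S$.

The generator $\mathcal G_\alpha$ follows $\mathcal G^\circ$ when the resulting error is at most $\alpha$, and otherwise outputs the uniform distribution on $S$. Thus $\mathcal G_\alpha$ is $\alpha$-representative.

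If $K=L_k$ and $|S|\ge2^k$, every candidate is valid and new. It remains to show that the candidates support a representative distribution.

The idea is to give each unseen string $z_i$ the weight $e^{up_i}-1$, its odds of having been seen. Its expected weight is then $1-e^{-up_i}$, exactly its expected contribution to $S(u)$. These weights concentrate as long as they are much smaller than $D(u)$. This requires $up_i$ to be slightly less than $\ln D(u)$, which is where Definition 3 comes from.

**Lemma 10 (Reweighting the Unseen Strings).** *Let $u>0$, $W>1$, $0<\gamma\le1$ and $D=D(u)$. Put*

$$Z=\{z_i:up_i\le\ln W\},\qquad \nu_0=\sum_{z_i\in Z\setminus S(u)}(e^{up_i}-1)\,\delta_{z_i}.$$

*For every class of tests $\mathcal F$,*

$$\Pr\Big[\sup_{f\in\mathcal F}|\nu_0(f)-f(S(u)\cap Z)|>16\gamma D\Big]\le6N(\mathcal F,\gamma)\,e^{-\gamma^2D/(2W)}.$$

The proof is in Appendix A. The generator cannot compute $\nu_0$, and does not need to. By treating closures and initial segments as additional tests, we show that almost all of $\nu_0$ lies in the candidate set.

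**Lemma 11.** *Let $n\ge1$, $W>1$ and $0<\gamma\le1$. Choose $u$ with $D(u)=(1+\gamma)n$, and let $m=|\{i:up_i>\ln W\}|$. Except with probability at most*

$$8\big(N(\mathcal F,\gamma)+2n/\gamma\big)e^{-\gamma^2n/(6W)},\tag{5}$$

*there are a set $T\subseteq S_n$ with $|S_n\setminus T|\le m$ and a measure $\nu$ on $\mathrm{Cand}(S_n)$ such that*

$$|\nu(f)-f(T)|\le68\gamma n\quad\text{for all }f\in\mathcal F\cup\{1\}.\tag{6}$$

*In that event, if $m/n+136\gamma<1$, some distribution on $\mathrm{Cand}(S_n)$ has error at most $m/n+136\gamma$.*

*Proof.* Let $\mathcal B$ consist of the complements of the sets

$$[b]\cap\bigcap_{i\in I}L_i,\qquad b\ge0,\quad I\subseteq[\lfloor\log_2n\rfloor].$$

Taking $b=0$ shows that $\mathcal X\in\mathcal B$. The collection $\mathcal B$ is a union of at most $n$ chains. Within a chain, $L_1(Q)$ distance is the difference of measures, so each chain has a $\gamma$-cover of size at most $2/\gamma$. Hence $N(\mathcal F\cup\mathcal B,\gamma)\le N(\mathcal F,\gamma)+2n/\gamma$.

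By (3), we have $n\le|S(u)|\le(1+2\gamma)n$ except with probability $2e^{-\gamma^2n/6}$. In that event, $S(u)$ consists of $S_n$ and at most $2\gamma n$ other strings. Set $T=S_n\cap Z$ and apply Lemma 10 to $\mathcal F\cup\mathcal B$. Except with total probability (5),

$$|\nu_0(f)-f(T)|\le16\gamma D(u)+2\gamma n\le34\gamma n\quad\text{for all }f\in\mathcal F\cup\mathcal B.$$

Let $V=\mathrm{Cl}_{\lfloor\log_2n\rfloor}(S_n)\cap[\max S_n]$. Its complement belongs to $\mathcal B$ and is disjoint from $T$, so $\nu_0(\mathcal X\setminus V)\le34\gamma n$. Let $\nu$ be the restriction of $\nu_0$ to $V$. Then (6) holds. Since $\nu_0$ vanishes on $S(u)\supseteq S_n$, the measure $\nu$ is supported on $\mathrm{Cand}(S_n)$.

If $m/n+136\gamma<1$, then $|T|>136\gamma n$, so $\nu\ne0$. By (2), the distribution $\mu=\nu/\nu(1)$ satisfies $\big||T|\mu(f)-f(T)\big|\le136\gamma n$. Each $x\in S_n\setminus T$ adds at most $|\mu(f)-f(x)|\le1$. Dividing by $n$ proves the last claim. ∎

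Concavity of $D$ lets us take $W$ polynomially smaller than $n$ at almost no cost.

**Lemma 12.** *Fix $0<\varepsilon<1/2$ and $0<\gamma\le1$ with $N(\mathcal F,\gamma)<\infty$. Almost surely, for all large $n$, the conclusions of Lemma 11 hold with*

$$m\le(\theta(p)+\varepsilon)(1+2\varepsilon)(1+\gamma)\,n.$$

*Proof.* Take $W=n^{1-\varepsilon}$. Then (5) is summable in $n$, so the Borel–Cantelli lemma applies.

Put $v=(1+2\varepsilon)u$. By (3), $D(v)\le(1+2\varepsilon)(1+\gamma)n\le4n$. Since $(1+2\varepsilon)(1-\varepsilon)>1$, for large $n$ every index counted by $m$ satisfies

$$vp_i>(1+2\varepsilon)(1-\varepsilon)\ln n\ge\ln(4n)\ge\ln D(v).$$

Thus $m\le M(v)\le(\theta(p)+\varepsilon)D(v)$ for large $n$. ∎

Now suppose $\mathrm{VC}(\mathcal A)<\infty$ and $\theta(p)<\alpha<1$. By (1), Lemma 12 applies for every $\gamma$. Choose $\varepsilon$ and $\gamma$ so small that $m/n+136\gamma\le\alpha$ for large $n$. Almost surely, $\mathcal G_\alpha$ then outputs a distribution on $\mathrm{Cand}(S_n)$ for all large $n$, and so is eventually consistent. Hence $\alpha^\star(\mathcal A,p)\le\theta(p)$. This inequality is trivial when $\theta(p)=1$.

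### 4.3 Matching Lower Bounds

The strings excluded from the reweighting are, slightly later, all in the sample.

**Lemma 13 (Exhausting the Head).** *Suppose $\theta(p)>0$. For all integers $r\ge0$ and $j\ge1$, there are $u\ge j$ and $m>r$, depending only on $p,r,j$, such that with probability at least $1-2^{-j}$,*

$$z_1,\dots,z_m\in S(u),\qquad\frac{m-r}{|S(u)|}\ge\theta(p)-\frac1j,\qquad\frac r{|S(u)|}\le\frac1j.$$

*Proof.* Fix $\varepsilon\in(0,1)$ with $\theta(p)/(1+\varepsilon)^2>\theta(p)-1/j$. Let $v\to\infty$ along a sequence on which $M(v)/D(v)\to\theta(p)$. Put $m=M(v)$ and $u=(1+\varepsilon)v$.

The probability that one of $z_1,\dots,z_m$ is missing from $S(u)$ is at most $mD(v)^{-1-\varepsilon}$, which tends to zero. By (3), $|S(u)|\le(1+\varepsilon)^2D(v)$ with probability tending to one. Since $m\to\infty$, any sufficiently large $v$ in the sequence works. ∎

**Lemma 14.** *If $\mathcal A$ is not essentially finite, then $\alpha^\star(\mathcal A,p)\ge\theta(p)$.*

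*Proof.* Assume $\theta(p)>0$. Call $Y\subseteq\mathcal X$ *rich* if $\{A\cap Y:A\in\mathcal A\}$ is not essentially finite. If a rich set is split in two, one part is rich. Otherwise we could take unions of the approximating sets for the two parts and add the two distance bounds.

We build a source in blocks. Start with $Y_0=\mathcal X$ and $m_0=0$. At stage $j$, take $u_j,m_j$ from Lemma 13 with $r=m_{j-1}$.

Some group $A_j$ splits the rich set $Y_{j-1}$ into two parts of size at least $m_j$. Otherwise every trace on $Y_{j-1}$ would be within distance $m_j$ of $\emptyset$ or $Y_{j-1}$. Let $Y_j$ be a rich part, and choose the block $z_{m_{j-1}+1},\dots,z_{m_j}$ from the other part. After complementing if necessary, $A_j$ contains this block and avoids $Y_j$, which contains all later blocks.

Let $P(z_i)=p_i$, $K=\{z_1,z_2,\dots\}$ and $\mathcal H=\{K\}$. By Borel–Cantelli, the event of Lemma 13 almost surely holds for all large $j$. Every distribution on $K\setminus S(u_j)$ then gives $A_j$ mass zero, while the share of $A_j$ in $S(u_j)$ is at least $\theta(p)-1/j$. Since $u_j\to\infty$, every $\alpha$-representative generator with $\alpha<\theta(p)$ is inconsistent infinitely often. ∎

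**Lemma 15.** *If $\mathrm{VC}(\mathcal A)=\infty$, then $\alpha^\star(\mathcal A,p)=1$.*

*Proof.* We first choose the block sizes, starting with $m_0=0$. Given $m_{j-1}$, choose $u_j\ge j$ so large that, with probability at least $1-2^{-j}$, the set $S(u_j)$ contains $z_1,\dots,z_{m_{j-1}}$ and has more than $jm_{j-1}$ elements. Then choose $m_j>m_{j-1}$ with $u_j\sum_{i>m_j}p_i\le2^{-j}$. These choices depend only on $p$.

Write $F_j=\{z_i:m_{j-1}<i\le m_j\}$. Almost surely, for all large $j$,

$$S(u_j)=\{z_1,\dots,z_{m_{j-1}}\}\cup U_j,\qquad U_j\subseteq F_j,\qquad|U_j|>(1-1/j)|S(u_j)|.\tag{7}$$

We now choose the strings. Call $Y$ *rich* if $\mathcal A$ has infinite VC dimension on $Y$. Every finite partition of a rich set has a rich part, and no finite set is rich.

Start with $Y_0=\mathcal X$. At stage $j$, let $s=m_j-m_{j-1}$. Choose a shattered set $E\subseteq Y_{j-1}$ of size $2s$, and one group for each of its $2^{2s}$ traces. These groups partition $Y_{j-1}\setminus E$ into finitely many cells. Let $Y_j$ be a rich cell.

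Each chosen group is constant on $Y_j$, so at least $2^{2s-1}$ of them take the same value there. Since $2^{2s-1}>\sum_{i<s}\binom{2s}{i}$, the Sauer–Shelah lemma [Sau72] shows that these groups shatter an $s$-element subset of $E$. Take this subset as $F_j$. For every $U\subseteq F_j$, some group or its complement now contains $U$ and avoids $(F_j\setminus U)\cup Y_j$.

Let $K=\bigcup_jF_j$ and $\mathcal H=\{K\}$, and apply this with $U=U_j$. By (7), the resulting set contains more than a $1-1/j$ fraction of $S(u_j)$ and no point of $K\setminus S(u_j)$. Every consistent output at time $u_j$ therefore has error at least $1-1/j$. ∎

This completes the proof of Theorem 5.

*Proof of Corollary 6.* We proved $1\Rightarrow2$ in Section 4.1, and $2\Rightarrow3$ is immediate. If $\mathcal A$ is not essentially finite, use the construction of Lemma 14 with $p_i=2^{-i}$. Then $\theta(p)=1$ and the stream is almost surely an enumeration of $K$, so statement 3 fails. ∎

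### 4.4 Optimal Rates and Dynamic Groups

Lemma 11 holds at each sample size, so the groups may change over time. Fix a sequence of countable collections $\mathcal A_n$, and let $\mathcal G^\circ$ use $\mathcal A_n$ when it has seen $n$ distinct strings.

**Theorem 16 (Optimal Rate under Zipf's Law).** *Let $P$ be a source with $p_i\sim ci^{-1/\beta}$, where $0<\beta<1$, and let $1\le d_n=o(n)$ be integers. Put*

$$\rho_n=\frac1{\Gamma(1-\beta)\,(\ln(n/d_n))^\beta}.$$

1. *Suppose $\mathcal H$ is countable and contains the support $K$ of $P$, and $\mathrm{VC}(\mathcal A_n)\le d_n$. Almost surely, $\mathcal G^\circ$ is eventually consistent and has error at most $(1+o(1))\rho_n$ on $S_n$.*
2. *There are collections $\mathcal A_n$ with $\mathrm{VC}(\mathcal A_n)\le d_n$ such that, with probability tending to one, every distribution on $K\setminus S_n$ has error at least $(1-o(1))\rho_n$.*

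The proof is in Appendix B. The condition $d_n=o(n)$ is necessary for vanishing worst-case error, because the sets of size at most $d_n$ force error $\min\{d_n/n,1\}$.

## 5 Representative Generation with only Membership Queries

A *membership-query generator* is a single, possibly randomized, algorithm that accesses a countable class $\mathcal H$ and a finite collection $\mathcal A$ only by asking whether a string lies in a given language or group. On every instance and at every step, it must almost surely output a distribution after finitely many queries.

For finite $\mathcal A$, Theorem 5 gives $\alpha^\star(\mathcal A,p)=0$. Any unavoidable error here is therefore due to the restricted access.

**Theorem 17 (The Threshold for Membership Queries).**

1. *For rational $\alpha\in(0,1)$, $\mathcal G_\alpha$ is an $\alpha$-representative membership-query generator. It is almost surely eventually consistent for every source with support in $\mathcal H$ and $\theta(p)<\alpha$.*
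2. *Let $0<\alpha<\theta(p)$, $\mathcal H=\{\mathbb N\}$ and $P(i)=p_i$. For every membership-query generator, there is a partition $\{A,\mathbb N\setminus A\}$ for which, almost surely, infinitely many outputs are inconsistent or have error greater than $\alpha$.*

*Proof.* For part 1, query each string in $[\max S]$ against all the groups and the first $\lfloor\log_2|S|\rfloor$ languages. This determines $\mathrm{Cand}(S)$, and minimizing the error is then a finite rational linear program. The guarantee follows from Section 4.2.

For part 2, we use a diagonal argument in the spirit of [PRR25, Lemma 5]. Start with $r_1=0$. At stage $j$, take $u_j,m_j$ from Lemma 13 with $r=r_j$, and let

$$A^{(j)}=\bigcup_{l\le j}\{r_l+1,\dots,m_l\}.$$

Consider the run with partition $\{A^{(j)},\mathbb N\setminus A^{(j)}\}$ up to time $u_j$. It almost surely makes finitely many queries. We can therefore choose $r_{j+1}>m_j$ such that, with probability at least $1-2^{-j}$, all queried strings lie in $[r_{j+1}]$ and the last output, if any, has mass at most $1/j$ outside $[r_{j+1}]$.

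Let $A=\bigcup_jA^{(j)}$, which agrees with $A^{(j)}$ on $[r_{j+1}]$. Couple all the runs by using the same draws and coins. Almost surely, for all large $j$, both the event just described and the event of Lemma 13 hold. The runs with $A$ and $A^{(j)}$ then coincide up to time $u_j$.

If the output at that time is consistent, it avoids $[m_j]$, so it gives $A$ mass at most $1/j$. The share of $A$ in $S(u_j)$ is at least $\theta(p)-1/j$. The error thus exceeds $\alpha$ for large $j$. ∎

With $p_i=2^{-i}$, part 2 extends the impossibility result of [PRR25] from $\alpha<1/2$ to every $\alpha<1$, and to algorithms with randomized queries.

## 6 Representative Generation for Real-Valued Tests

A finite set $E$ is *$\gamma$-shattered* by $\mathcal F$ if there is a function $r:E\to[0,1]$ such that, for each $U\subseteq E$, some $f\in\mathcal F$ has $f\ge r+\gamma$ on $U$ and $f\le r-\gamma$ on $E\setminus U$. The fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the supremum of the sizes of such sets. The two boundaries in Theorem 5 become two scales in $[0,1/2]$:

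$$a(\mathcal F)=\inf\{\gamma>0:\mathcal F\text{ is $\gamma$-essentially finite on }\mathcal X\},$$

$$b(\mathcal F)=\inf\{\gamma>0:\mathrm{fat}_\gamma(\mathcal F)<\infty\}.$$

**Theorem 18 (Bounded Tests).** *There is an absolute constant $C$ such that, for every class of tests $\mathcal F$ and every profile $p$,*

$$\max\{\theta(p)\,a(\mathcal F),\ b(\mathcal F)\}\ \le\ \alpha^\star(\mathcal F,p)\ \le\ 2\theta(p)\,a(\mathcal F)+C\,b(\mathcal F).$$

The proof is in Appendix C. When $\theta(p)=0$, the optimal error is zero exactly when $b(\mathcal F)=0$. This is the same condition that characterizes distribution-free uniform convergence [ABCH97].

## 7 Discussion and Future Directions

Whether every countable class can be generated with representation depends on two things: the complexity of the tests and the head fraction of the data. For power-law data, a generator can be valid, novel and representative for any class of tests that satisfies distribution-free uniform convergence.

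The results also address the $\ell_1$ distance suggested in [PRR25]. For a partition, half the $\ell_1$ distance between group probabilities equals the supremum distance over finite unions of cells. By Theorem 5, the optimal $\ell_1$ error is $0$ for a finite partition and $2$ for a partition with infinitely many nonempty cells, whatever the profile.

**Efficient Generators.** Our generator searches all strings up to the largest example, which can take time exponential in the length of that example. For infinite collections it also needs the traces of the groups on this finite set. Which oracles suffice for polynomial running time?

**Dependent Data.** Our analysis uses the independence of first arrival times. A source that adapts to the generator's outputs loses this property. It would be interesting to find the analogue of $\theta(p)$ for such sources.

## A Proof of Lemma 10

We may assume $\gamma^2D\ge W$, since otherwise the bound exceeds one. All sums below range over indices with $z_i\in Z$. Define

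$$\xi_i=1-e^{up_i}\,\mathbf 1[z_i\notin S(u)],$$

so that $f(S(u)\cap Z)-\nu_0(f)=\sum_i\xi_if(z_i)$. The variables $\xi_i$ are independent and satisfy

$$\mathbb E\xi_i=0,\qquad\mathbb E|\xi_i|=2(1-e^{-up_i}),\qquad\mathrm{Var}(\xi_i)=e^{up_i}-1\le W(1-e^{-up_i}).$$

Thus the sum converges absolutely almost surely, and has variance at most $WD$ for each $f$.

**Step 1: Symmetrization.** Let $(\xi_i')$ be an independent copy. For each fixed $f$, Chebyshev's inequality gives $|\sum_i\xi_i'f(z_i)|\le8\gamma D$ with probability at least $1/2$. Conditioning on $(\xi_i)$ and choosing a violating test, we obtain

$$\Pr\Big[\sup_f\Big|\sum_i\xi_if(z_i)\Big|>16\gamma D\Big]\le2\Pr\Big[\sup_f\Big|\sum_i(\xi_i-\xi_i')f(z_i)\Big|>8\gamma D\Big].$$

The sequence $(\xi_i-\xi_i')$ has the same law as $(\sigma_iy_i)$, where $y_i=|\xi_i-\xi_i'|$ and the $\sigma_i$ are independent uniform signs.

**Step 2: Total weight.** The $y_i$ are independent, lie in $[0,W]$, and have means $2(1-e^{-up_i})$. Almost surely only finitely many are nonzero. Their sum $y$ has mean at most $2D$, so the Chernoff bound gives $\Pr[y>4D]\le e^{-2D/(3W)}$.

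**Step 3: Covering.** Condition on $(y_i)$ with $0<y\le4D$; the case $y=0$ is trivial. Take a $\gamma$-cover of $\mathcal F$ for the distribution $Q(z_i)=y_i/y$. Replacing $f$ by its representative $g$ changes $\sum_i\sigma_iy_if(z_i)$ by at most $\gamma y\le4\gamma D$. Since $\sum_iy_i^2\le4WD$, Hoeffding's inequality gives

$$\Pr\Big[\Big|\sum_i\sigma_iy_ig(z_i)\Big|>4\gamma D\Big]\le2e^{-2\gamma^2D/W}.$$

The probability in the lemma is therefore at most

$$2e^{-2D/(3W)}+4N(\mathcal F,\gamma)e^{-2\gamma^2D/W}\le6N(\mathcal F,\gamma)e^{-\gamma^2D/(2W)}.\qquad∎$$

## B Proof of Theorem 16

Write $d=d_n$ and $r=n/d$, so $r\to\infty$. We have $R(v)\sim(cv)^\beta$. By (4), whenever $W\to\infty$ and $u/\ln W\to\infty$,

$$|\{i:up_i>\ln W\}|=R(u/\ln W)\sim\frac{D(u)}{\Gamma(1-\beta)(\ln W)^\beta}.\tag{8}$$

Both uses below have $u\ge D(u)\ge n/2$ and $W\le n$, so (8) applies. Fix $\varepsilon\in(0,1/2)$.

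**Upper bound.** Apply Lemma 11 to $\mathcal A_n$ with $W=r^{1-\varepsilon}$ and $\gamma=r^{-\varepsilon/3}$. By (1), the logarithm of (5) is at most

$$O(d\ln r+\ln n)-d\,r^{\varepsilon/3}/6.$$

Since $r\to\infty$ and $d\,r^{\varepsilon/3}\ge n^{\varepsilon/3}$, this is at most $-n^{\varepsilon/3}/7$ for large $n$. The failure probabilities are thus summable.

By (8), $m/n\sim(1-\varepsilon)^{-\beta}\rho_n$, and $\gamma=o(\rho_n)$. Almost surely, for all large $n$, the set $\mathrm{Cand}(S_n)$ is therefore nonempty, lies in $K\setminus S_n$, and supports a distribution of error at most $((1-\varepsilon)^{-\beta}+o(1))\rho_n$. The generator does not depend on $\varepsilon$, so we may let $\varepsilon\to0$ along a sequence.

**Lower bound.** Let

$$\mathcal A_n=\big\{\{z_1,\dots,z_m\}\setminus E:\ m\ge1,\ |E|<d\big\}.$$

Among any $d+1$ strings of $K$, no group contains only the one with the largest index. Hence $\mathrm{VC}(\mathcal A_n)\le d$.

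Choose $u$ with $D(u)=(1-\varepsilon)n$. By (3), $S(u)\subseteq S_n$ with probability tending to one. Let $m=|\{i:up_i>\ln r\}|$, so that $m\sim(1-\varepsilon)\rho_nn$ by (8).

The expected number of strings among $z_1,\dots,z_m$ missing from $S(u)$ is at most $m/r=dm/n$. By Markov's inequality, fewer than $d$ are missing with probability at least $1-m/n$, which tends to one.

When both events hold, $\{z_1,\dots,z_m\}\cap S(u)$ is a group contained in $S_n$ with more than $m-d$ elements. Every distribution on $K\setminus S_n$ gives it mass zero. Since $d/n=o(\rho_n)$, the error is at least $(1-\varepsilon-o(1))\rho_n$. As $\varepsilon$ was arbitrary, the claim follows. ∎

## C Proof of Theorem 18

Write $a=a(\mathcal F)$, $b=b(\mathcal F)$, $\theta=\theta(p)$ and $\alpha^\star=\alpha^\star(\mathcal F,p)$.

**Upper bound.** Mendelson and Vershynin [MV03, Theorem 1] show that there are absolute constants $C_0,C_1$ such that, for $0<\gamma<1$,

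$$N(\mathcal F,\gamma)\le(2/\gamma)^{C_1\,\mathrm{fat}_{\gamma/C_0}(\mathcal F)}.$$

Their bound is for $L_2$ covers, which are also $L_1$ covers. Take $C=137C_0$. If $C_0b\ge1/136$, there is nothing to prove. Otherwise fix $\gamma\in(C_0b,1/136)$, $\gamma'>a$ and $\varepsilon\in(0,1/2)$.

Let $K=L_k$. Almost surely, for large $n$, Lemma 12 provides a set $T$ and a measure $\nu$ on $\mathrm{Cand}(S_n)\subseteq\mathrm{Cl}_k(S_n)\setminus S_n$ satisfying (6). Apply Lemma 9 at scale $\gamma'$ and level $k$ to $U=S_n\setminus T$ and $S=S_n$. Let $\lambda$ be $\nu$ plus the counting measure of $U'$. For large $n$,

$$|\lambda(f)-f(S_n)|\le68\gamma n+2\gamma'm+c,\qquad|\lambda(1)-n|\le68\gamma n+c<n.$$

By (2), normalizing $\lambda$ gives a distribution on $\mathrm{Cl}_k(S_n)\setminus S_n$ with error at most

$$2\gamma'(\theta+\varepsilon)(1+2\varepsilon)(1+\gamma)+136\gamma+2c/n.$$

Apply Lemma 8, and let $\gamma'\downarrow a$, $\varepsilon\downarrow0$ and $\gamma\downarrow C_0b$. Since $2\theta a\le1$, we obtain $\alpha^\star\le2\theta a+137C_0b$.

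In both lower bounds, we partition $[0,1]$ into $q$ intervals of length $w=1/q$. The *level sets* of a test are the preimages of these intervals. As in Section 4.3, $\mathcal H$ consists of the single language that we construct.

**The bound $\alpha^\star\ge\theta a$.** Assume $\theta a>0$, and take $w<\gamma<a$. Call $Y$ *rich* if $\mathcal F$ is not $\gamma$-essentially finite on $Y$. Every finite partition of a rich set has a rich part, since approximating functions on the parts can be glued together.

Start with $Y_0=\mathcal X$ and choose $u_j,m_j$ as in Lemma 14. At stage $j$, let $s=m_j-m_{j-1}$. For each $f$, choose a level set whose intersection with $Y_{j-1}$ is rich, and let $c_f$ be the midpoint of its interval.

Some $f$ has $|f-c_f|>\gamma$ at $2s$ or more points of $Y_{j-1}$. Otherwise the $q$ midpoints, viewed as constant functions, would show that $Y_{j-1}$ is not rich. After replacing $(f,c_f)$ by $(1-f,1-c_f)$ if necessary, we have $f>c_f+\gamma$ at $s$ of these points. Use them as block $j$, and let $Y_j$ be the rich set chosen for $f$. On $Y_j$ we have $|f-c_f|\le w/2$, so $Y_j$ is disjoint from the block.

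On the event of Lemma 13, every consistent $\mu$ at time $u_j$ is supported on $Y_j$, so $\mu(f)\le c_f+w/2$. On the same event,

$$\frac{f(S(u_j))}{|S(u_j)|}\ge c_f-\frac w2+\gamma\Big(\theta-\frac1j\Big)-\frac1j,$$

where the last term accounts for the earlier blocks. By Borel–Cantelli, $\alpha^\star\ge\gamma\theta-w$. Let $w\to0$ and $\gamma\uparrow a$.

**The bound $\alpha^\star\ge b$.** Assume $b>0$, and take $2w<\gamma<b$. Call $Y$ *rich* if it contains arbitrarily large $\gamma$-shattered sets. Again, every finite partition of a rich set has a rich part.

Start with $Y_0=\mathcal X$ and choose $u_j,m_j$ as in Lemma 15, so that (7) holds. At stage $j$, let $s=m_j-m_{j-1}$, and choose $\ell$ with $2^\ell/q>\sum_{i<s}\binom\ell i$. By the pigeonhole principle, $Y_{j-1}$ contains a $\gamma$-shattered set $E$ of size $\ell$ whose witness values all lie within $w$ of one number $r$.

Choose one test for each subset of $E$. The level sets of these tests partition $Y_{j-1}\setminus E$ into finitely many cells. Let $Y_j$ be a rich cell. At least $2^\ell/q$ of the chosen tests map $Y_j$ into a common interval $I$. By the Sauer–Shelah lemma, there is a block $F_j\subseteq E$ of size $s$ on which these tests realize every pattern of *high* values (at least $r+\gamma-w$) and *low* values (at most $r-\gamma+w$).

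Let $U\subseteq F_j$. We choose a function $f$ and a level $y$ as follows.

- If $\inf I\le r$, let $f$ be one of these tests that is high on $U$ and low on $F_j\setminus U$, and let $y=r+w$.
- If $\inf I>r$, let $f$ be one minus such a test that is low on $U$ and high on $F_j\setminus U$, and let $y=1-r+w$.

In both cases, $f\ge y+\gamma-2w$ on $U$, and $f\le y$ on $(F_j\setminus U)\cup Y_j$. Taking $U=U_j$ in (7), every consistent output at time $u_j$ has error at least $\gamma-2w-1/j$. Hence $\alpha^\star\ge\gamma-2w$. Let $w\to0$ and $\gamma\uparrow b$. ∎
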